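\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{How Often Can a Distributed Least Squares\\ Disagree with the Fusion Center?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we compare the distributed least squares (LS) of Xie, Zhang and Guo, along each sample path, with the LS of a fusion center that receives the same data. Let $r_t$ and $\lambda_t$ be the total energy and the smallest eigenvalue of the pooled information matrix. Under arbitrary feedback and without any excitation, we show that every sensor is within any fixed distance of the fusion center at all but $O(1)+o(\sqrt{\log r_t})$ of the first $t$ instants, and that the running average of its estimates is consistent whenever the fusion center is. The exceptional instants do occur: on every network that does not average exactly in one step, the distributed LS can fail while the fusion center converges. With three or more sensors, it can fail even though every sensor would succeed alone. For sub-Gaussian noise, we determine the excitation that a network needs in order to follow a consistent fusion center: none for one unknown parameter, $\log\log r_t=o(\lambda_t)$ for two, and $\log r_t=o(\lambda_t)$ for three or more. Without excitation, the corresponding numbers of exceptional instants are $O(1)$, $o(\log\log r_t)$ and $o(\sqrt{\log r_t})$. All these orders are sharp.
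\end{abstract}

\section{Introduction}

A distributed estimation algorithm is meant to do the work of a fusion center by local exchanges only. A natural scheme of this kind lets each sensor average its information matrix and information vector with those of its neighbors once per observation \cite{Xiao2006}. Xie, Zhang and Guo \cite{XZG} analyzed this distributed LS for regressors that may be generated by feedback. They proved strong consistency under a cooperative excitation condition, which is the Lai--Wei condition $\log r_t=o(\lambda_t)$ \cite{Lai1982} for the pooled data, up to a fixed delay. Their method has since been carried to continuous-time systems \cite{Zhu2023}, models of growing dimension \cite{Gan2026a,Gan2026b} and binary observations \cite{Guo2026}.

The cooperative excitation condition is regarded as the weakest possible because the centralized LS itself may fail without it. This argument says nothing about the network. The centralized LS often converges under much weaker excitation: $\lambda_t\to\infty$ is enough for deterministic regressors \cite{LRW}, and also, for almost every parameter, under Gaussian noise and feedback from the observations \cite{Sternby}. Moreover, a sensor in the distributed LS solves the same problem as the fusion center, except that the weight of each observation has an error which decays geometrically with its age. We therefore ask: \emph{if the fusion center converges on a given sample path, must the sensors converge too, and if not, how often can they disagree with it?}

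Comparisons with centralized estimators are available for time-invariant observation models, see e.g. \cite{Kar2013}. It is also known that cooperation can harm other algorithms. Tu and Sayed \cite{Tu2012} showed this for consensus least mean squares. Closest to our work, Liu and Li \cite{Liu2018} showed that a diffusion LS which exchanges only the estimates converges for a scalar parameter when the pooled information diverges, but may diverge for a vector parameter although every sensor converges alone. Their examples have deterministic regressors. We will see that no such example exists for the algorithm of \cite{XZG}, so a failure of this algorithm needs a different mechanism.

We answer the question as follows.
\begin{itemize}
\item Without any excitation, growth or independence assumption, we bound the \emph{sum over time} of the distances to the fusion center. It follows that large disagreements are rare, and that a running average, which costs no communication, removes them.
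\item When the fusion center is consistent and the noise is sub-Gaussian, the answer depends on the dimension $m$ of the parameter:
\begin{center}
\begin{tabular}{c|c|c}
 & excitation that makes all sensors consistent & exceptional instants without excitation\\ \hline
$m=1$ & none & $O(1)$\\
$m=2$ & $\log\log r_t=o(\lambda_t)$ & $O(1)+o(\log\log r_t)$\\
$m\ge3$ & $\log r_t=o(\lambda_t)$ & $O(1)+o(\sqrt{\log r_t})$
\end{tabular}
\end{center}
The sufficiency of $\log r_t=o(\lambda_t)$, and with it the first row, is essentially due to \cite{XZG}. We prove the other bounds, and show that the last two rows are sharp on every network that does not average exactly in one step.
\end{itemize}

Section II describes the model and the estimators. Section III states the results, Section IV proves them, and Section V concludes.

\section{Problem Formulation}

\subsection{Basic Notations}

Symmetric matrices are compared in the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_B^2=x^\top Bx$, $x^+=\max\{x,0\}$, and $\ee_1,\dots,\ee_m$ for the coordinate vectors. The letters $C,c$ denote positive constants that do not depend on time and may change from line to line. In almost sure (a.s.) statements they may depend on the sample path. The relation $a_t\asymp b_t$ means $cb_t\le a_t\le Cb_t$. The relation $a_t=O(1)+o(b_t)$ means that $\sup_t(|a_t|-\delta b_t)<\infty$ for every $\delta>0$.

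\subsection{Graph Theory}

The $n$ sensors are the nodes of an undirected graph. Its weight matrix $\A=\{a_{ij}\}$ is symmetric and doubly stochastic, and $a_{ij}>0$ exactly when $i$ and $j$ are neighbors. We say that the network \emph{averages exactly} if $a_{ij}=1/n$ for all $i,j$.

\subsection{Observation Model}

Sensor $i$ observes a regressor $\varphi_{k,i}\in\mathbb R^m$ and the scalar
\begin{equation}
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad k\ge0,
\end{equation}
where $\theta\in\mathbb R^m$ is unknown. Let $X_k$ be the $n\times m$ matrix with rows $\varphi_{k,i}^\top$, and let $W_{k+1}$ be the vector with entries $w_{k+1,i}$.

\subsection{Distributed and Centralized LS Algorithms}

Fix deterministic initial values $\theta_{0,i}$ and $P_{0,i}>0$. In information form, the algorithm of \cite{XZG} is
\begin{equation}\label{alg}
\begin{aligned}
P_{k+1,i}^{-1}&=\sum_{j=1}^n a_{ij}\big(P_{k,j}^{-1}+\varphi_{k,j}\varphi_{k,j}^\top\big),\\
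P_{k+1,i}^{-1}\theta_{k+1,i}&=\sum_{j=1}^n a_{ij}\big(P_{k,j}^{-1}\theta_{k,j}+\varphi_{k,j}y_{k+1,j}\big).
\end{aligned}
\end{equation}
The \emph{stand-alone LS} of a sensor is obtained by replacing $\A$ with $I_n$. The \emph{fusion center} computes
\[
R_t=\sum_{j=1}^nP_{0,j}^{-1}+\sum_{k=0}^{t-1}X_k^\top X_k,\qquad
\theta_t^c=R_t^{-1}\sum_{j=1}^n\Big(P_{0,j}^{-1}\theta_{0,j}+\sum_{k=0}^{t-1}\varphi_{k,j}y_{k+1,j}\Big).
\]
Put $\lambda_t=\lambda_{\min}\{R_t\}$ and $r_t=16+\Tr R_t$, so that $\log\log r_t>1$. We study the disagreement and the number of exceptional instants,
\[
d_t=\max_i\|\theta_{t,i}-\theta_t^c\|,\qquad J_t(\varepsilon)=\#\{k\le t:\ d_k>\varepsilon\}.
\]
If the network averages exactly, then $d_t=0$ for all $t\ge1$.

\section{The Main Results}

\subsection{Some Preliminaries}

\begin{asm}\label{a1}
$\{W_k,\F_k\}$ is a martingale difference sequence, and $\sup_k\E[\|W_{k+1}\|^\beta|\F_k]<\infty$ a.s. for some $\beta>2$.
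\end{asm}

\begin{asm}\label{a2}
$X_k$ is $\F_k$-measurable for each $k\ge0$.
\end{asm}

\begin{asm}\label{a3}
All entries of $\A^D$ are positive for some integer $D\ge1$.
\end{asm}

\begin{rem}
These are the conditions used in \cite{XZG}. For a connected graph with self-loops, $D$ may be taken to be the diameter. Assumption \ref{a3} implies that the entries of $\A^s$ tend to $1/n$ geometrically.
\end{rem}

The noise is called \emph{sub-Gaussian} if there is a constant $\sigma>0$ such that $\E[\exp(v^\top W_{k+1})|\F_k]\le\exp(\sigma^2\|v\|^2/2)$ for all $v$ and $k$.

\subsection{Theoretical Results}

The first theorem holds for all adapted regressors, whether or not the fusion center converges.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, the following hold a.s.
\begin{enumerate}
\item There are $C<\infty$ and $\epsilon_k\ge0$ with $\sum_k\epsilon_k^2<\infty$ such that, for all $t\ge s\ge D$,
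\[
\sum_{k=s}^t(d_k-\epsilon_k)^+\le C\sqrt{\frac{\min\{t,\log r_t\}}{\lambda_{s-D}}}.
\]
\item $J_t(\varepsilon)=O(1)+o(\sqrt{\log r_t})$ for every $\varepsilon>0$.
\item $t^{-1}\sum_{k=1}^td_k=o(t^{-1/2})$. In particular, on the event $\{\theta^c_t\to\theta\}$, the running average $t^{-1}\sum_{k=1}^t\theta_{k,i}$ of every sensor converges to $\theta$.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite{XZG}, the quantity $\sqrt{\log r_t/\lambda_t}$, with a fixed delay in $\lambda_t$, bounds the error at one instant. By 1), apart from a square-summable sequence, the same quantity bounds the total disagreement over any interval on which $\lambda_t$ changes by a bounded factor, however long that interval is.
\end{rem}

We next give conditions under which the exceptional instants are finite in number.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item $d_t\to0$ a.s. on the event $\{\log r_t=o(\lambda_t)\}$. If $m=1$, then $d_t\to0$ a.s.
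\item If $m=2$ and the noise is sub-Gaussian, then a.s. on $\{\theta_t^c\to\theta\}$,
\[
d_t^2=o(1)+O\Big(\frac{\log\log r_{t-D}}{\lambda_{t-D}}\Big),\qquad
J_t(\varepsilon)=O(1)+o(\log\log r_t)\quad\text{for every }\varepsilon>0.
\]
\item If the regressors are deterministic, then $\sum_td_t^2<\infty$ a.s. If $\beta\ge4$, the same conclusion holds for adapted regressors, a.s. on the event where $\{X_t\}$ and $\{\theta_t^c\}$ are bounded.
\end{enumerate}
\end{thm}

\begin{rem}
Known bounds for self-normalized vector martingales contain the logarithm of the condition number of $R_t$ in addition to $\log\log r_t$ \cite{WWR}. That term has order $\log r_t$ when $\lambda_t=O(\log r_t)$. Part 2) avoids it by using the consistency of the fusion center, which is possible in the plane but, by the next theorem, not in higher dimensions.
\end{rem}

In the next two theorems $P_{0,j}=I$ and $\theta_{0,j}=0$, the noises $w_{k,j}$ are i.i.d., and the regressors are adapted. We consider two settings:
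\begin{itemize}
\item[(G)] $m\ge2$, the noise is standard Gaussian, and the regressors are functions of past observations, given by one rule that works for every $\theta$;
\item[(B)] $m\ge3$, the noise is uniform on $\{-1,1\}$, $\theta$ is any given vector, and the regressors may depend on $\theta$ and the past noises.
\end{itemize}

\begin{thm}\label{t3}
Let $\A$ satisfy Assumption \ref{a3} and not average exactly. In each setting there are regressors and a sensor $i$ such that a.s.
\[
\theta_t^c\to\theta,\qquad \limsup_{t\to\infty}\|\theta_{t,i}-\theta\|>0,
\]
with $\lambda_t\asymp\log\log r_t\to\infty$ in (G) and $\lambda_t\asymp\log r_t\to\infty$ in (B). If $n\ge3$, the stand-alone LS of every sensor also converges to $\theta$ a.s.
\end{thm}

\begin{thm}\label{t4}
Let $\A$ be as in Theorem \ref{t3}, and let $\eta(r)>0$ tend to zero as $r\to\infty$. In each setting there are regressors such that a.s. $r_t\to\infty$, $\theta_t^c\to\theta$ and, for every $\varepsilon>0$,
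\[
\limsup_{t\to\infty}\frac{J_t(\varepsilon)}{\eta(r_t)\log\log r_t}=\infty\quad\text{in (G)},\qquad
\limsup_{t\to\infty}\frac{J_t(\varepsilon)}{\eta(r_t)\sqrt{\log r_t}}=\infty\quad\text{in (B)}.
\]
\end{thm}

\begin{rem}
Setting (B) shows that the cooperative excitation condition is sharp for a reason that belongs to the network. For $m,n\ge3$, its $o$ cannot be relaxed to $O$, even among systems in which the fusion center and all stand-alone sensors are consistent. Setting (G) shows that the almost-every-parameter theorem of \cite{Sternby} has no analogue for (\ref{alg}), since one feedback rule defeats the algorithm for every $\theta$. The regressors in these examples are random and unbounded, as Theorem \ref{t2} 3) requires.
\end{rem}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{t1}}

We treat the initial values as data at time $-1$. Let $X_{-1}$ be the stack of the matrices $P_{0,j}^{-1/2}$, and $W_0$ the stack of the vectors $P_{0,j}^{-1/2}(\theta_{0,j}-\theta)$. Sums written $\sum_{k<t}$ start at $k=-1$. With
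\[
S_t=\sum_{k<t}X_k^\top W_{k+1},\qquad V_t=S_t^\top R_t^{-1}S_t,
\]
we have $R_t=\sum_{k<t}X_k^\top X_k$ and $\theta_t^c-\theta=R_t^{-1}S_t$. Iterating (\ref{alg}) gives
\begin{equation}\label{wls}
\theta_{t,i}-\theta=Q^{-1}\sum_{k<t}X_k^\top\Omega_kW_{k+1},\qquad
Q=\sum_{k<t}X_k^\top\Omega_kX_k .
\end{equation}
Here $\Omega_k$ is diagonal. Its entry for a row belonging to sensor $j$ is $n(\A^{t-k})_{ij}$ if $k\ge0$, and $n(\A^t)_{ij}$ if $k=-1$.

In this subsection and the next, $t\ge D$ and $u=t-D$. By Assumption \ref{a3}, there are $c_0,\rho\in(0,1)$ and $C_0$, depending only on $\A$ and $D$, such that
\begin{equation}\label{adm}
0\le\Omega_k\le nI\quad(k<t),\qquad
\Omega_k\ge c_0I,\quad\|\Omega_k-I\|\le C_0\rho^{t-k}\quad(k<u).
\end{equation}
Call any diagonal weights satisfying (\ref{adm}) \emph{admissible}. The fusion center corresponds to the admissible weights $\Omega_k=I$.

We use two elementary facts. If $0<B\le B'$ and $\Delta=B^{-1}-B'^{-1}$, expansion shows that
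\begin{equation}\label{id}
\Delta=\Delta B\Delta+B'^{-1}(B'-B)B'^{-1},
\end{equation}
so each term on the right is at most $\Delta$. If $M$ is symmetric and $-G\le M\le G$, polarization gives $|x^\top Mv|\le\|x\|_G\|v\|_G$, and hence
\begin{equation}\label{pol}
\|Mv\|^2\le\Tr(G)\,\|v\|_G^2 .
\end{equation}

The idea is to charge each disagreement to a recent decrease of $T_k=\Tr R_k^{-1}$, whose total decrease is finite. Put $T_k=\infty$ for $k<0$, and define
\[
g_t=\sum_{l=1}^\infty\rho^l\min\{T_u,\,T_{t-l}-T_t\},\qquad
H_t=\sum_{k<t}\rho^{t-k}X_k^\top X_k,\qquad
G_t=R_u^{-1}-R_t^{-1}+R_t^{-1}H_tR_t^{-1}.
\]
The first two lemmas are deterministic.

\begin{lem}\label{l1}
We have $0\le G_t\le R_u^{-1}$, $\Tr G_t\le Cg_t$, and
\begin{equation}\label{gsum}
\sum_{t\ge s}g_t\le C/\lambda_{s-D},\qquad s\ge D.
\end{equation}
For all admissible weights, $-CG_t\le Q^{-1}-R_u^{-1}\le CG_t$. Consequently, for every vector $v$,
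\begin{equation}\label{pert}
\|(Q^{-1}-R_u^{-1})v\|^2\le Cg_t\|v\|_{G_t}^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
The first claim follows from $0\le H_t\le R_t$. By (\ref{id}) and $X_k^\top X_k\le R_t$,
\[
\Tr(R_t^{-1}X_k^\top X_kR_t^{-1})\le\min\{T_t,T_k-T_t\}.
\]
Also $T_u-T_t\le\rho^{-D}g_t$. Thus $\Tr G_t\le Cg_t$. For fixed $l$, we separate the first $l$ terms and telescope the rest:
\[
\sum_{t\ge s}\min\{T_{t-D},T_{t-l}-T_t\}\le lT_{s-D}+\sum_{t\ge s+l}(T_{t-l}-T_t)\le2lT_{s-D}.
\]
Since $T_{s-D}\le m/\lambda_{s-D}$, this proves (\ref{gsum}).

By (\ref{adm}), $Q\le R_t+CH_t$. Hence $Q^{-1}\ge R_t^{-1}-CR_t^{-1}H_tR_t^{-1}$, which gives the lower bound on $Q^{-1}-R_u^{-1}$. For the upper bound, let $F=\sum_{k<u}X_k^\top(I-\Omega_k)^+X_k$. Then $Q\ge R_u-F$, $0\le F\le(1-c_0)R_u$ and $F\le C_0H_t$. With $\Delta=R_u^{-1}-R_t^{-1}$,
\[
Q^{-1}-R_u^{-1}\le c_0^{-1}R_u^{-1}FR_u^{-1}
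\le2c_0^{-1}\big(R_t^{-1}FR_t^{-1}+\Delta F\Delta\big)\le CG_t,
\]
because $\Delta F\Delta\le\Delta R_u\Delta\le\Delta$ by (\ref{id}). Finally, (\ref{pert}) follows from (\ref{pol}).
\end{IEEEproof}

Feedback can make $g_t$ large just after a large noise has occurred. We therefore need to attach predictable coefficients to the noises. For $k\ge D$, define the $\F_k$-measurable quantities
\[
\tau_k=T_{k-D}-T_{k+1},\qquad\gamma_k=\min\{1,\Tr(X_kR_{k-D}^{-1}X_k^\top)\},
\]
and set $\tau_k=0$, $\gamma_k=1$ for $-1\le k<D$. If $k\ge D$ and $\varphi^\top$ is a row of $X_k$, then $R_{k-D}+\varphi\varphi^\top\le R_{k+1}$, and the Sherman--Morrison formula gives
\begin{equation}\label{sm}
\|R_{k-D}^{-1}\varphi\|^2\le(1+\varphi^\top R_{k-D}^{-1}\varphi)\,\tau_k .
\end{equation}
Let $\varrho=\sqrt\rho$ and
\[
\pi_k=\gamma_k\|W_{k+1}\|^2,\qquad h_t=\|S_u\|_{G_t}^2+\sum_{k<t}\varrho^{t-k}\pi_k .
\]

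\begin{lem}\label{l2}
For a suitable constant $C$,
\begin{equation}\label{key}
d_t^2\le\epsilon_t^2+Cg_th_t,\qquad\text{where}\quad
\epsilon_t^2=C\sum_{k<t}\varrho^{t-k}\tau_k\|W_{k+1}\|^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\hat\theta$ be the estimate (\ref{wls}) for arbitrary admissible weights. Since both $\theta_{t,i}$ and $\theta_t^c$ have this form, it suffices to bound $\|\hat\theta-\theta_u^c\|^2$. Put $E_k=\Omega_k-I$ for $k<u$ and $E_k=\Omega_k$ for $k\ge u$. Then
\begin{equation}\label{dec}
\hat\theta-\theta_u^c=(Q^{-1}-R_u^{-1})S_u+\sum_{k<t}Q^{-1}X_k^\top E_kW_{k+1}.
\end{equation}
The first term is covered by (\ref{pert}). Let $\varphi^\top$ be a row of $X_k$, and let $\omega$ and $\chi$ be the corresponding entries of $\Omega_k$ and $E_k$. By (\ref{adm}), $\chi^2\le C\rho^{2(t-k)}\omega$. We bound $\omega\|Q^{-1}\varphi\|^2$ in two ways.

First, $Q\ge\omega\varphi\varphi^\top$, $Q\ge c_0R_u$ and $k-D\le u$ give $\omega\varphi^\top Q^{-1}\varphi\le C\gamma_k$. Therefore
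\begin{equation}\label{bA}
\omega\|Q^{-1}\varphi\|^2\le C\gamma_kT_u .
\end{equation}
Second, we claim that
\begin{equation}\label{bB}
\omega\|Q^{-1}\varphi\|^2\le C\big[\tau_k+\gamma_k(g_t+T_{k-D}-T_t)\big].
\end{equation}
The right side is infinite for $k<D$. For $k\ge D$ there are three cases.

\emph{Case 1: $\gamma_k<1$.} Write
\[
Q^{-1}\varphi=R_{k-D}^{-1}\varphi-(R_{k-D}^{-1}-R_u^{-1})\varphi+(Q^{-1}-R_u^{-1})\varphi .
\]
Here $\varphi^\top R_{k-D}^{-1}\varphi\le\gamma_k$. By (\ref{sm}), (\ref{pol}) and (\ref{pert}), the squared norms of the three terms are at most $2\tau_k$, $\gamma_k(T_{k-D}-T_u)$ and $C\gamma_kg_t$.

\emph{Case 2: $\gamma_k=1$ and $k<u$.} By (\ref{id}), $\|R_u^{-1}\varphi\|^2\le T_k-T_u$. Since $\varphi^\top R_u^{-1}\varphi\le1$, (\ref{pert}) gives $\|(Q^{-1}-R_u^{-1})\varphi\|^2\le Cg_t$.

\emph{Case 3: $\gamma_k=1$ and $k\ge u$.} The matrix $Q'=Q-\omega\varphi\varphi^\top$ also comes from admissible weights. By (\ref{id}) and Lemma \ref{l1},
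$\omega\|Q^{-1}\varphi\|^2\le\Tr(Q'^{-1}-Q^{-1})\le Cg_t$.

This proves (\ref{bB}). By the definition of $g_t$, $\min\{T_u,T_{k-D}-T_t\}\le\rho^{-(t-k+D)}g_t$. Taking the smaller of (\ref{bA}) and (\ref{bB}), we obtain
\[
\chi^2\|Q^{-1}\varphi\|^2\le C\rho^{t-k}(\tau_k+\gamma_kg_t).
\]
The sum in (\ref{dec}) thus has norm at most $C\sum_{k<t}\varrho^{t-k}(\tau_k+\gamma_kg_t)^{1/2}\|W_{k+1}\|$. The Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

We now use two standard martingale estimates, see \cite[Lemma 2]{Lai1982} and \cite[Theorem 2.8]{Chen1991}. Under Assumption \ref{a1}, for adapted vectors $f_k$ and bounded adapted scalars $b_k\ge0$, a.s.
\begin{equation}\label{mart}
\sum_{k=0}^{t}f_k^\top W_{k+1}=O(1)+o\Big(\sum_{k=0}^t\|f_k\|^2\Big),\qquad
\sum_{k=0}^tb_k\|W_{k+1}\|^2=O\Big(1+\sum_{k=0}^tb_k\Big).
\end{equation}
Let $\Gamma_t=\sum_{k<t}\gamma_k\ge1$. Let $\alpha_k=S_k^\top(R_k^{-1}-R_{k+1}^{-1})S_k$ for $k\ge0$, and $\alpha_{-1}=0$.

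\begin{lem}\label{l3}
We have $\Gamma_t=O(\min\{t,\log r_u\})$,
\begin{equation}\label{hb}
h_t\le C\sum_{k<t}\varrho^{t-k}(\alpha_k+\pi_k),
\end{equation}
and $\sum_{k=D}^th_k=O(\Gamma_t)$ a.s.
\end{lem}

\begin{IEEEproof}
Since $\min\{1,x\}\le2\log(1+x)$, we have $\gamma_k\le2\log(\det R_{k+1}/\det R_{k-D})$ for $k\ge D$. Telescoping gives $\Gamma_u=O(\log r_u)$. The first claim follows because $\Gamma_t\le\min\{t+1,\Gamma_u+D\}$.

For $j<l$ we have $\|X_jR_l^{-1}X_j^\top\|\le\gamma_j$. Hence
\begin{equation}\label{inc}
\|S_l-S_k\|_{R_l^{-1}}^2\le(l-k)\sum_{j=k}^{l-1}\pi_j,\qquad -1\le k<l,
\end{equation}
where $S_{-1}=0$. Fix $t$ and put $Z_k=(t-k)^2\sum_{l=k}^{t-1}(\alpha_l+\pi_l)$. Writing $S_k=S_l-(S_l-S_k)$ in the $l$th term below, we get for $0\le k<t$
\[
S_k^\top(R_k^{-1}-R_t^{-1})S_k=\sum_{l=k}^{t-1}S_k^\top(R_l^{-1}-R_{l+1}^{-1})S_k\le2Z_k .
\]
By (\ref{id}), this implies $\|X_kR_t^{-1}S_k\|^2\le2Z_k$, which is also true for $k=-1$. By (\ref{inc}),
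\[
\|X_kR_t^{-1}(S_u-S_k)\|^2\le\|S_u-S_k\|_{R_t^{-1}}^2\le Z_k+Z_u.
\]
The definition of $G_t$ now gives $\|S_u\|_{G_t}^2\le C\sum_{k<t}\rho^{t-k}Z_k$. Since $\sum_{k\le l}(t-k)^2\rho^{t-k}\le C\varrho^{t-l}$, we obtain (\ref{hb}).

The last step is the classical argument of \cite{Lai1982}. Expanding $V_{k+1}$ gives
\[
V_{k+1}\le V_k-\alpha_k+2(X_kR_{k+1}^{-1}S_k)^\top W_{k+1}+\pi_k ,
\]
and $\|X_kR_{k+1}^{-1}S_k\|^2\le\alpha_k$ by (\ref{id}). Summing and using (\ref{mart}), we find $\sum_{k<t}(\alpha_k+\pi_k)=O(\Gamma_t)$. Together with (\ref{hb}), this proves the last claim.
\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t1}}}:
Since $\sum_k\tau_k\le(D+1)T_0$, (\ref{mart}) gives $\sum_t\epsilon_t^2<\infty$ a.s. By Lemmas \ref{l2} and \ref{l3},
\begin{equation}\label{fin}
\sum_{k=s}^t(d_k-\epsilon_k)^+\le C\sum_{k=s}^t\sqrt{g_kh_k}
\le C\Big(\sum_{k\ge s}g_k\Big)^{1/2}\sqrt{\min\{t,\log r_t\}},
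\end{equation}
with $C$ independent of $s$ and $t$. Part 1) follows from (\ref{gsum}). For large $s$, each $k\ge s$ with $d_k>\varepsilon$ contributes at least $\varepsilon/2$ to the left side of (\ref{fin}). As $\sum_{k\ge s}g_k\to0$ when $s\to\infty$, part 2) follows. For part 3), add $\sum_{k=s}^t\epsilon_k\le(t\sum_{k\ge s}\epsilon_k^2)^{1/2}$ to (\ref{fin}), divide by $\sqrt t$, and let first $t$ and then $s$ tend to infinity. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

1) By (\ref{gsum}) and Lemma \ref{l3}, $g_t\le C/\lambda_u$ and $h_t=O(\log r_u)$. So (\ref{key}) gives the first claim. Let $m=1$. If $r_t\to\infty$, then $\log r_t=o(\lambda_t)$ automatically. Otherwise $h_t$ is bounded, and we use $g_t\to0$.

2) Since $G_t\le R_u^{-1}$, we have $h_t\le V_u+C\max_{k<t}\pi_k$. We bound the two terms separately.

The sub-Gaussian condition gives $\mathbb P(\|W_{k+1}\|^2>2n\sigma^2x\,|\,\F_k)\le2ne^{-x}$. Also $e^{-x/\gamma}\le\gamma e^{-x}$ for $x\ge1$ and $0<\gamma\le1$. Hence
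\[
\mathbb P\big(\pi_k>4n\sigma^2\log(e+\Gamma_{k+1})\,\big|\,\F_k\big)\le\frac{2n\gamma_k}{(e+\Gamma_{k+1})^2}.
\]
The right side is summable. By the conditional Borel--Cantelli lemma and Lemma \ref{l3}, $\max_{k<t}\pi_k=O(\log\log r_u)$ a.s.

Next we recall the usual peeling bound for one coordinate $\nu$. Apply Ville's maximal inequality to the exponential supermartingales of $\pm(S_t-S_0)_\nu$. For $j\ge2$, it gives
\[
\mathbb P\big(\exists t:\ (R_t)_{\nu\nu}\le2^j,\ (S_t-S_0)_\nu^2\ge4\sigma^22^j\log j\big)\le2j^{-2}.
\]
Therefore $(S_t)_\nu^2/(R_t)_{\nu\nu}=O(\log\log r_t)$ a.s.

Now write $R=R_u$, $S=S_u$ and $z=\theta_u^c-\theta=R^{-1}S$. Label the two coordinates so that $R_{11}\ge R_{22}$. Then $R_{11}\ge\lambda_{\max}\{R\}/2$, and completing the square gives
\[
V_u=z^\top Rz=\frac{(\ee_1^\top S)^2}{R_{11}}+\frac{\det R}{R_{11}}z_2^2\le O(\log\log r_u)+2\lambda_u\|z\|^2 .
\]
This is the only step that uses $m=2$. Since $g_t\lambda_u\le C$, (\ref{key}) becomes
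\[
d_t^2\le\epsilon_t^2+C\|\theta_u^c-\theta\|^2+Cg_t\log\log r_u .
\]
On $\{\theta_t^c\to\theta\}$ the first two terms tend to zero, which proves the first claim. It also follows that, for all large $s$ and all $t$,
\[
J_t(\varepsilon)\le s+C\varepsilon^{-2}\log\log r_t\sum_{k\ge s}g_k ,
\]
which proves the second.

3) By (\ref{key}), it suffices to show that $\sum_tg_th_t<\infty$. Suppose the regressors are deterministic. By setting $W_{k+1}$ to zero whenever $\E[\|W_{k+1}\|^2|\F_k]>K$, and letting $K\to\infty$ afterwards, we may assume that these conditional moments are at most $K$. Then $\E V_t\le V_0+Km$, so $\sup_t\E h_t<\infty$. As $g_t$ is deterministic and summable, $\E\sum_tg_th_t<\infty$.

Now consider the event where $\{X_t\}$ and $\{\theta_t^c\}$ are bounded. There $\alpha_k\le\|X_k(\theta_k^c-\theta)\|^2$ is bounded, and (\ref{sm}) gives $\gamma_k^2\le C\tau_k$ for $k\ge D$. If $\beta\ge4$, then $\sum_k\E[\pi_k^2|\F_k]<\infty$, so $\pi_k\to0$ a.s. on this event. By (\ref{hb}), $h_t$ is bounded. \hfill$\blacksquare$

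\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}

Both examples use a \emph{probe}, in which two sensors simultaneously receive regressors $v+b\ee_m$ and $v-b\ee_m$, with $v\perp\ee_m$. The cross terms cancel at the fusion center. They do not cancel at a sensor that weights the two observations differently. At that sensor, a tiny but statistically unusual error in a well excited direction becomes a large error in the poorly excited direction $\ee_m$.

\emph{Choice of sensors.} Fix $i$ such that row $i$ of $\A$ is not constant, and put $\omega_j(s)=n(\A^s)_{ij}$. We have $\omega_i(2)=n\sum_ja_{ij}^2>1$ and $\sum_j\omega_j(2)=n$, so $\omega_j(2)\ne1$ for at least two indices $j$. If $n\ge3$, there is at most one index whose deletion makes row $i$ of $\A$ constant. We can therefore choose $j_0,j_+,j_-$, all distinct if $n\ge3$, with
\[
\omega_{j_0}(2)\ne1,\qquad\kappa=\omega_{j_+}(1)-\omega_{j_-}(1)>0 .
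\]

\emph{Parameters.} Time is divided into epochs $q=1,2,\dots$. We use numbers $\delta_q$ and nondecreasing positive integers $N_q$. For Theorem \ref{t3}, $\delta_q=N_q=1$. For Theorem \ref{t4}, $\delta_q=2^{q/2}$, and $N_q$ will be chosen at the end. Put
\[
b_q^2=2^q/N_q,\qquad L_q=2^q\delta_q^2N_q\ \text{ in (G)},\qquad L_q=2^q\delta_q^2N_q^2\ \text{ in (B)}.
\]
In all cases $L_q$ is an integer, $L_{q+1}\ge2L_q$ and $N_q/L_q\to0$. Each epoch opens with $m$ \emph{calibration} steps. In the $\nu$th of them every sensor receives $2^{q/2}\ee_\nu$, except that in (B) it receives $L_q\ee_\nu$ for $\nu=1,2$. All regressors not specified are zero. A probe in epoch $q$ is called \emph{effective} if $\|\theta_{t,i}-\theta\|\ge c_1\delta_q$ immediately after it, where $c_1>0$ is a sufficiently small constant.

We will use the following bound. Since $V_t$ is the squared norm of an orthogonal projection of the noise vector,
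\begin{equation}\label{proj}
\lambda_t\|\theta_t^c-\theta\|^2\le V_t\le\|W_0\|^2+\sum_{k=0}^{t-1}\ \sum_{j:\,\varphi_{k,j}\ne0}w_{k+1,j}^2 .
\end{equation}
The same bound applies to a stand-alone sensor, and to each block of a block diagonal information matrix. For a block of size one whose entry diverges, the estimate of that coordinate is consistent by the first estimate in (\ref{mart}).

\begin{lem}\label{l4}
In setting (G) there are regressors such that a.s.:
\begin{enumerate}
\item $\lambda_t\asymp2^q$ during epoch $q$, and at its end $r_t\ge L_q$ and $\log\log r_t\asymp L_q$;
\item the fusion center and the stand-alone LS of each sensor other than $j_\pm$ are consistent;
\item for all large $q$, at least $(N_1+\dots+N_q)/3$ effective probes occur by the end of epoch $q$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Since $\omega_{j_0}(s)\to1$, we can fix $\ell\ge1$ with $\omega_{j_0}(\ell+2)\ne\omega_{j_0}(2)$. Let $K=1+2n/\kappa\ge3$. After calibration, epoch $q$ consists of $3^{L_q}$ trials of $\ell+2$ steps each. Number the trials $p=1,2,\dots$ across all epochs, and put $M_p=K^p\sqrt{N_q}$ for a trial in epoch $q$.

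If trial $p$ starts at time $k$, sensor $j_0$ receives $M_p\ee_1$ at times $k$ and $k+\ell$. Let
\[
\xi_p=y_{k+\ell+1,j_0}-y_{k+1,j_0}=w_{k+\ell+1,j_0}-w_{k+1,j_0}.
\]
If $\xi_p^2\ge L_q$ and fewer than $N_q$ probes have been made in this epoch, then sensors $j_\pm$ receive $M_p\ee_1\pm b_q\ee_m$ at time $k+\ell+1$. This rule uses only past observations.

The matrix $R_t$ is diagonal. During epoch $q$ its diagonal entries are at least $2^{q-1}$, and $(R_t)_{mm}\le C2^q$. At the end of the epoch, $r_t\ge M_p^2\ge L_q$ and $\log r_t\asymp3^{L_q}$. This proves 1). Part 2) holds because all the information matrices concerned are diagonal with diverging diagonal entries.

The $\xi_p$ are independent $N(0,2)$ variables, so $\mathbb P(\xi_p^2\ge L_q)\ge ce^{-L_q/3}$. The number of such exceedances in epoch $q$ is binomial with mean at least $c2^{L_q}$. By Chebyshev's inequality and the Borel--Cantelli lemma, a.s. every sufficiently late epoch has exactly $N_q$ probes.

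Consider a probe in trial $p$, and the matrix $Q$ of sensor $i$ at time $t=k+\ell+2$. Its only nonzero off-diagonal entries are $Q_{1m}=Q_{m1}$. We have $Q_{11}\le CM_p^2$ and $Q_{mm}\le C2^q$. Since $M_pb_q=K^p2^{q/2}$, the present probe dominates all earlier ones:
\[
Q_{1m}\ge2^{q/2}\Big(\kappa K^p-n\sum_{p'<p}K^{p'}\Big)\ge\frac\kappa2M_pb_q .
\]
Thus $|(Q^{-1})_{m1}|\ge Q_{1m}/(Q_{11}Q_{mm})\ge cb_q/(2^qM_p)$. Express the two noises in $\xi_p$ through their sum and their difference. By (\ref{wls}),
\[
\ee_m^\top(\theta_{t,i}-\theta)=f_p+f_p'\xi_p,\qquad
f_p'=\tfrac12M_p(Q^{-1})_{m1}\big(\omega_{j_0}(2)-\omega_{j_0}(\ell+2)\big),
\]
where $f_p$ collects all the other terms. It follows that $|f_p'\xi_p|\ge c\,2^{-q}b_q\sqrt{L_q}=c\delta_q$.

Let $\mathcal H$ be generated by all the $|\xi_p|$, all the corresponding sums, and all remaining noises. The regressors are $\mathcal H$-measurable. Given $\mathcal H$, the signs of the $\xi_p$ are independent and symmetric, and $f_p,f_p'$ are determined by the signs with index less than $p$. Hence, along the successive probes, the events that $f_p'\xi_p$ has the sign of $f_p$ are conditionally independent with probability $1/2$, where zero is counted as positive. On each such event the probe is effective. The strong law of large numbers gives 3).
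\end{IEEEproof}

In higher dimension, two coordinates can store a normalized error of order $\log r_t$ while their actual error tends to zero. To build up this error we use the orthogonal step of Chen, Qian, Rakhlin and Zhivotovskiy \cite[Theorem 7]{CQRZ}. We then release it through many weak probes.

\begin{lem}\label{l5}
In setting (B) there are regressors for which the conclusions of Lemma \ref{l4} hold, with $\log r_t\asymp L_q$ in place of $\log\log r_t\asymp L_q$.
\end{lem}

\begin{IEEEproof}
Identify $\mathbb R^2$ with the span of $\ee_1,\ee_2$. At the current time, let $B$ be the leading $2\times2$ block of $R_t$, let $\mathbf s$ consist of the first two entries of $S_t$, and put $U=\mathbf s^\top B^{-1}\mathbf s$. After calibration, epoch $q$ has two stages.

\emph{Stage 1.} For $L_q$ steps, sensor $j_0$ receives a measurably chosen $v\in\mathbb R^2$ with $v^\top B^{-1}v=1$ and $v^\top B^{-1}\mathbf s=0$. By the Sherman--Morrison formula, each step doubles $\det B$ and increases $U$ by exactly $1/2$.

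\emph{Stage 2.} Write $N=N_q$. There are $N$ probes, each preceded by a finite pause with zero regressors, whose length is specified below. In a probe, sensors $j_\pm$ receive $v\pm b_q\ee_m$, where $v=\mathbf s/\sqrt{NU}$, or $v=0$ if $U=0$.

When $U>0$, we have $v^\top B^{-1}v=1/N$. A probe with noises $w_\pm$ then multiplies $\det B$ by $1+2/N$ and replaces $\sqrt U$ by
\[
\frac{|\sqrt{NU}+w_++w_-|}{\sqrt{N+2}}\ge\Big(1+\frac2N\Big)^{-1/2}\sqrt U-\frac2{\sqrt N}.
\]
So for large $q$, throughout Stage 2,
\begin{equation}\label{Ulow}
\sqrt U\ge e^{-1}\sqrt{L_q/2}-2\sqrt N\ge c\sqrt{L_q}.
\end{equation}

The matrix $R_t$ is the direct sum of $B$ and a diagonal matrix whose diagonal entries have order $2^q$. Moreover $\lambda_{\min}\{B\}\ge L_{q-1}^2$ during the calibration of epoch $q\ge2$, and $\lambda_{\min}\{B\}\ge L_q^2$ after it. Each calibration step multiplies $\det B$ by at most $1+nL_q^2$. Hence $\log r_t\asymp\log\det B\asymp L_q$ at the end of epoch $q$, which proves 1). By (\ref{proj}), $U=O(L_{q-1})$ during that calibration and $U=O(L_q)$ in the rest of the epoch. So $U/\lambda_{\min}\{B\}\to0$, and the first two coordinates of $\theta^c_t$ are consistent. The others form blocks of size one. The same argument applies to every stand-alone sensor other than $j_\pm$, which proves 2).

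Consider a probe. Let $R,S$ be the values of $R_t,S_t$ before it, and put $\omega_\pm=\omega_{j_\pm}(1)$ and $\varphi_\pm=v\pm b_q\ee_m$. As the length of the pause tends to infinity, the weights of all earlier data in (\ref{wls}) tend to one. The error of sensor $i$ after the probe therefore tends to the solution $x$ of
\begin{equation}\label{lim}
\Big(R+\sum_\pm\omega_\pm\varphi_\pm\varphi_\pm^\top\Big)x=S+\sum_\pm\omega_\pm\varphi_\pm w_\pm .
\end{equation}
Take the shortest pause for which this error is within $1/q$ of $x$ for all four values of $(w_+,w_-)$. Its length is known when the pause begins, so the regressors are adapted.

Let $q$ be large. Put $\bar\omega=\omega_++\omega_-$, $\bar w_\pm=\omega_+w_+\pm\omega_-w_-$, $\mu=R_{mm}$ and $\psi=v^\top x$. Multiply the first two rows of (\ref{lim}) by $Nv^\top B^{-1}$, and keep the last row. This gives
\[
(N+\bar\omega)\psi+\kappa b_qx_m=\sqrt{NU}+\bar w_+,\qquad
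\kappa b_q\psi+(\mu+\bar\omega b_q^2)x_m=\ee_m^\top S+b_q\bar w_- .
\]
Therefore
\[
x_m=\frac{(N+\bar\omega)(\ee_m^\top S+b_q\bar w_-)-\kappa b_q(\sqrt{NU}+\bar w_+)}
{(N+\bar\omega)(\mu+\bar\omega b_q^2)-\kappa^2b_q^2}.
\]
Since $\kappa\le\bar\omega\le n$, the denominator lies between $(N+\bar\omega)\mu$ and $CN2^q$. Using (\ref{Ulow}) and $|\bar w_\pm|\le n$, we get
\[
|x_m|\ge c\,\frac{b_q\sqrt{NL_q}}{N2^q}-\frac{|\ee_m^\top S|}\mu-\frac{2nb_q}\mu=c\delta_q-o(1).
\]
Here $\ee_m^\top S/\mu\to0$ by 2), and $b_q/\mu\le2^{-q/2}$. Thus all but finitely many probes are effective, which proves 3).
\end{IEEEproof}

\textbf{\emph{Proof of Theorem \ref{t3}}}:
Take $\delta_q=N_q=1$, so that $L_q=2^q$. Lemmas \ref{l4} and \ref{l5} and the monotonicity of $r_t$ give the stated orders of $\lambda_t$. They also give $\theta_t^c\to\theta$ and $\limsup_t\|\theta_{t,i}-\theta\|\ge c_1$.

It remains to treat the stand-alone LS of $j_\pm$ when $n\ge3$. Each of these sensors has $O(q)$ nonzero regressors up to the end of epoch $q$. The sum of the squared noises at those instants is $O(q)$ a.s. This is immediate in (B). In (G) it follows from the strong law, since the instants depend only on the noises of $j_0$. The smallest eigenvalue of the sensor's information matrix is at least $2^{q-1}$ during epoch $q$. By (\ref{proj}), its squared error is $O(q2^{-q})$. \hfill$\blacksquare$

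\textbf{\emph{Proof of Theorem \ref{t4}}}:
Take $\delta_q=2^{q/2}$, and let $N_q$ increase to infinity so fast that $\eta(r)\le8^{-q}$ for all $r\ge N_q$. Since $\delta_q\to\infty$ and $\theta_t^c\to\theta$, all but finitely many effective probes give $d_t>\varepsilon$. At the end of every sufficiently late epoch $q$, we therefore have $J_t(\varepsilon)\ge N_q/4$ and $\eta(r_t)\le8^{-q}$. At that time $N_q=4^{-q}L_q\ge c4^{-q}\log\log r_t$ in (G), and $N_q=2^{-q}\sqrt{L_q}\ge c2^{-q}\sqrt{\log r_t}$ in (B). In both settings the ratio in the theorem is at least $c2^q$. \hfill$\blacksquare$

\section{Concluding Remarks}

Under feedback, the distributed LS does not inherit the convergence of the centralized LS, but it departs from it only at a sparse set of instants. We have found the sharp size of this set and the sharp excitation that makes it finite, and both change between dimensions one, two and three. A running average at each sensor is consistent whenever the fusion center is. Two questions remain open. The first is the threshold for $m=2$ when the noise has only finitely many moments. The second is whether the failure can occur in a stable closed loop, such as a network of self-tuning regulators, since our examples use specially designed unbounded regressors.

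\end{document}
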